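# Skim Query: How Much of a Database Must Private Query Release Read?

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for private query release usually begin by evaluating every query on every record. We ask how much of this work privacy requires. For any class $\mathcal Q$ of linear queries on $d$-bit records, we generate private synthetic data with error $\alpha$ from a nearly optimal number of records, using $\tilde O(|\mathcal Q|/\alpha^2)$ query evaluations and a non-private solver. For $w$-way marginals and parities, with $w\ge2$ fixed and $\alpha\ge d^{-(w-1)/2}$, we determine the number of database bits that a private algorithm must read:
$$\tilde\Theta\Big(\frac d{\alpha^2}\cdot\min\Big\{\frac1{\alpha^2},\ d^{\frac{w-1}{2w}}\Big\}\Big).$$
Without privacy, $\tilde O(d/\alpha^2)$ bits suffice. The lower bound allows the reads to be adaptive and secret.

## 1 Introduction

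The DualQuery algorithm of Gaboardi, Gallego Arias, Hsu, Roth and Wu [13] made private query release feasible in high dimension by handing its hard step to an integer programming solver. Their experiments revealed a different bottleneck. On the largest instances the algorithm ran for about half an hour, while evaluating the queries on the database took hours. They left this cost out of their measurements, regarding it as shared by all methods.

Without privacy, most of it can be avoided: a sample of $\tilde O(1/\alpha^2)$ records answers all queries within $\alpha$. With privacy, about $\sqrt d/\alpha^2$ records are needed in general [4]. But that bound counts records, and says nothing about how much of each record is inspected. *Must a private algorithm look at more data than a non-private one?*

We present SkimQuery, which evaluates each query on a small secret part of the database. It makes $\tilde O(|\mathcal Q|/\alpha^2)$ evaluations, a factor $\sqrt d$ fewer than sampling whole records allows. It can also turn *any* non-private procedure for estimating the answers into a private one, at a logarithmic loss plus $\tilde O(d/\alpha^4)$ evaluations. As in DualQuery, privacy holds whatever the solver does.

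We then settle the question for the two classes studied in [13], marginals and parities. For 3-way marginals and $\alpha\ge1/d$, the picture is as follows, up to logarithmic factors.

| Method | Bits read |
|---|---|
| Non-private sampling | $d/\alpha^2$ |
| Private, a fresh sample for each query [11] | $d^3/\alpha^2$ |
| Private, sample whole records and run [14] | $d^{3/2}/\alpha^2$ |
| **Private, upper and lower bound (this paper)** | $\min\{d/\alpha^4,\ d^{4/3}/\alpha^2\}$ |

Privacy is thus nearly free at constant error, and costs a factor $d^{1/3}$ once $\alpha\le d^{-1/6}$.

### Related work

Private multiplicative weights [14] needs $\tilde O(\sqrt d/\alpha^2)$ records. The solver-based algorithms of [8, 13, 20] reduce the cost of searching the data universe, and Fast-MWEM [15] speeds up the selection of queries. These works do not aim to minimize access to the database.

Fish, Reyzin and Rubinstein [11] answer each query from a fresh subsample, and Chen et al. [6] amplify privacy by sampling coordinates independently. Our per-query sampling follows them. Their bounds on the database size grow as $\sqrt{|\mathcal Q|}$. To sample attributes, we need an amplification lemma for dependent coordinates. Our outer loop is the boosting for queries of Dwork, Rothblum and Vadhan [7].

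The closest lower bound is due to Blocki et al. [2], who show that privacy and sublinear access can conflict, for a specially designed variant of one-way marginals. Menart and Nikolov [17] bound the number of gradient evaluations in private optimization. For ordinary marginals, we know of no earlier lower bound on reads beyond the non-private one.

Our lower bound starts from fingerprinting [4], in its score form [5]. It also uses Gaussian perturbation of a parameter, as in PAC-Bayesian bounds [21]. Lemma 6.2 follows the pattern of restricted isometry proofs for subsampled Fourier matrices [19], with multiplicative weights supplying the net.

## 2 Differential privacy background

A database is $D=(x_1,\dots,x_n)$ with $x_i\in\mathcal X=\{0,1\}^d$. A linear query is a predicate $q:\mathcal X\to\{0,1\}$, with answer $q(D)=\frac1n\sum_iq(x_i)$. We write $k=|\mathcal Q|$. An *evaluation* computes one value $q(x)$, and a *read* fetches one attribute of one record.

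Logarithms are natural, and $\tilde O$ hides powers of $\log(kd/\alpha\delta)$. The letter $C$ denotes large constants, which may change from line to line and depend only on $w$.

**Definition 2.1.** Distributions $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$, and vice versa. An algorithm is *$(\varepsilon,\delta)$-differentially private* if its outputs on any two databases differing in one record are $(\varepsilon,\delta)$-close.

The definition constrains only the output, so the locations read may stay secret. We use two standard facts.

**Lemma 2.2 (Composition and subsampling [1, 7]).** The parameters $\varepsilon$ and $\delta$ add under adaptive composition. For $\varepsilon\le1$, running a $(1,\delta)$-private algorithm on $n_0$ records drawn without replacement from $n\ge2n_0/\varepsilon$ is $(\varepsilon,\delta)$-private.

## 3 The query release game

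We use the game of [13, 16] only to fit public numbers. Given queries $F\subseteq\mathcal Q$ and targets $a_q\in[0,1]$, add the negation of each query, with target $1-a_q$. The data player picks $x$, the query player picks $q$, and the data player pays $a_q-q(x)$. The value of this game is
$$v=\min_\mu\max_{q\in F}|a_q-q(\mu)|,$$
where $\mu$ ranges over distributions on $\mathcal X$.

Let $\mathsf{Fit}(F,a)$ run multiplicative weights for the query player, ask the solver for the data player's best responses, and return those responses. Call the solver *adequate* if each response is within $\alpha/24$ of optimal.

**Theorem 3.1 (Freund and Schapire [12]).** With an adequate solver and $T=O(\log(2k)/\alpha^2)$ rounds, $\mathsf{Fit}$ returns a database $D'$ of $T$ records with $\max_{q\in F}|a_q-q(D')|\le v+\alpha/12$.

Outside the solver, $\mathsf{Fit}$ makes at most $kT$ evaluations.

## 4 Query release by skimming

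A *sampling scheme* consists of independent coins $v$ with biases $\rho_v$, and a set $V_q$ of coins for each query. Let $I_q$ indicate that all coins in $V_q$ land heads, and let $\pi_q=\mathbb E I_q$. In each round, every record $i$ gets a fresh secret copy of the coins, with indicators $I_{iq}$. We evaluate $q(x_i)$ only when $I_{iq}=1$.

We always require $\pi_q\ge d^{-1/2}$. The *per-query scheme* gives each query its own coin, of bias $d^{-1/2}$.

The algorithm produces databases $D_1,\dots,D_J$, favoring in each round the queries that earlier databases answered badly. Let $\phi$ equal $0$ on $[0,\alpha/6]$, equal $1$ on $[\alpha/3,\infty)$, and be linear in between. If query $q$ has answer $a$, its weight in round $r$ is
$$W_q^r(a)=\exp\Big(\sum_{j<r}\phi\big(|a-q(D_j)|\big)\Big).$$

We first treat $\varepsilon=1$ and one database size. Choosing the constants in order, set
$$L=C\log\frac{kd}{\alpha\delta},\quad J=\lceil4\log2k\rceil,\quad\gamma=\frac\alpha{24J},\quad\sigma=\frac\gamma{C\sqrt L},\quad s=\frac{CdL}{\alpha^2},\quad n=\Big\lceil\frac{C\sqrt d\,L^4}{\alpha^2}\Big\rceil.$$

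> **Algorithm 1: SkimQuery**
>
> **Initialize** $\eta_1=s/k$ and $S_0=\mathcal Q$.
>
> **For** $r=1,\dots,J$:
> 1. Choose a sampling scheme using what has been released. For each $q$, draw a fresh unit-rate Poisson process $\Pi_q$ on $[0,\infty)$.
> 2. Let $a_q=\frac1{n\pi_q}\sum_iI_{iq}\,q(x_i)+N(0,\sigma^2)$, clipped to $[0,1]$.
> 3. Put one copy of $q$ in the multiset $S_r$ for each point of $\Pi_q$ in $[0,\eta_rW_q^r(a_q)]$. Release $S_r$ and $(a_q)_{q\in S_r}$.
> 4. Abort if $S_r$ is empty. Otherwise set $D_r=\mathsf{Fit}(S_r,a)$ and $\eta_{r+1}=\eta_rs/|S_r|$.
>
> **Output** $\mathsf{Fit}(\mathcal Q,b)$, where $b_q$ is the median of $q(D_1),\dots,q(D_J)$.

For the analysis, let $\Lambda_{r,q}=\eta_rW_q^r(q(D))$ and $\Lambda_r=\sum_q\Lambda_{r,q}$. Define $S_r^-$ and $S_r^+$ as in step 3, using the intervals $[0,\Lambda_{r,q}/2]$ and $[0,2\Lambda_{r,q}]$. "With high probability" means with failure probability $(kdL)^{O(1)}e^{-L}$, which is far below $\delta$.

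**Lemma 4.1.** For any solver, with high probability every round satisfies:

1. $|a_q-q(D)|\le\gamma/2$ for all $q$;
2. $S_r^-\subseteq S_r\subseteq S_r^+$;
3. $s/4\le\Lambda_r\le11s$ and $\Lambda_r/4\le|S_r^-|\le|S_r^+|\le4\Lambda_r$.

*Proof.* Since $n\pi_q\ge CL/\gamma^2$, the first claim follows from Chernoff and Gaussian tail bounds. The function $\log W_q^r$ is $(6J/\alpha)$-Lipschitz, so moving its argument by $\gamma$ changes $W_q^r$ by a factor of at most $2$. This gives the second claim.

For the third, $\Lambda_1=s$. Given the past, $|S_r^-|$ and $|S_r^+|$ are Poisson with means $\Lambda_r/2$ and $2\Lambda_r$. So they obey the stated bounds with high probability when $\Lambda_r\ge s/4$. Then
$$\eta_{r+1}\sum_qW_q^r(q(D))=s\Lambda_r/|S_r|\in[s/4,4s].$$
Each weight grows by a factor in $[1,e]$ per round, so $\Lambda_{r+1}\in[s/4,11s]$. ∎

### Privacy

Sampling multiplies a record's possible effect on $a_q$ by $1/\pi_q$. We show that the secrecy of the coins cancels this factor, provided no coin controls too many queries. We need two classical inequalities.

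**Lemma 4.2 (Finner [10]; Ehrhard [9]).**

(a) Let each $f_q\ge0$ depend only on the members of a family of independent variables that are indexed by $V_q$. If $\omega_q\ge0$ and $\sum_{q:v\in V_q}\omega_q\le1$ for every $v$, then $\mathbb E\prod_qf_q^{\omega_q}\le\prod_q(\mathbb Ef_q)^{\omega_q}$.

(b) If $R$ is convex and $Z$ is a Gaussian vector, then $t\mapsto\Phi^{-1}(\Pr[R(Z)\le t])$ is concave, where $\Phi$ is the standard normal distribution function.

Call a set $F$ of queries *$U$-spread* if
$$|F|\le U\qquad\text{and}\qquad\sum_{q\in F:\ v\in V_q}\pi_q^{-2}\le U\quad\text{for every coin $v$ with }\rho_v<1.$$

**Lemma 4.3.** Let $F$ be $U$-spread, $c\in[0,1]^F$, and $\mu=(c_qI_q/\pi_q)_{q\in F}$. Let $Z\sim N(0,\tau^2\mathrm{Id})$ be independent of $\mu$. If $\varepsilon\le1$ and $\tau\ge C\sqrt U\log(2/\delta)/\varepsilon$, then $Z$ and $Z+\mu$ are $(\varepsilon,\delta)$-close.

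*Proof.* Let $\ell=\lfloor\tau/\sqrt U\rfloor$. The density of $Z+\mu$ relative to $Z$ is the convex function
$$R(z)=\mathbb E_\mu\exp\big(\langle z,\mu\rangle/\tau^2-\|\mu\|^2/2\tau^2\big).$$
Fix an integer $2\le j\le\ell$. Take $j$ independent copies $\mu^1,\dots,\mu^j$, and let $M_q$ count the copies with $I_q=1$. Gaussian integration gives
$$\mathbb ER(Z)^j=\mathbb E\exp\Big(\sum_{h<h'}\frac{\langle\mu^h,\mu^{h'}\rangle}{\tau^2}\Big)\le\mathbb E\prod_{q\in F}f_q^{\omega_q},\qquad f_q=e^{\binom{M_q}2/j^2},\quad\omega_q=\frac{j^2}{\tau^2\pi_q^2}.$$
The exponent in $f_q$ is at most $1/2$, so $\mathbb Ef_q\le1+2\binom j2\pi_q^2/j^2\le e^{\pi_q^2}$. Treat the $j$ copies of each coin as one variable, and ignore coins with $\rho_v=1$, which are constant. Since $F$ is spread, Finner's inequality applies:
$$\mathbb ER(Z)^j\le\exp(j^2|F|/\tau^2)\le\exp(j^2/\ell^2).$$

Taking $j=\ell$ gives $\Pr[R(Z+\mu)>e^\varepsilon]\le e^{1-\varepsilon(\ell-1)}\le\delta$. This is one direction of closeness.

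Taking $j=2$ gives $\operatorname{Var}R(Z)\le8/\ell^2$, so $\Pr[|R(Z)-1|\ge8/\ell]\le1/8<\Phi(-1)$. The concave function in Lemma 4.2(b) is therefore at least $1$ at $1+8/\ell$, and at most $-1$ at $1-8/\ell$. Hence it is at most $-\varepsilon\ell/16$ at $1-\varepsilon/2$. It follows that $\Pr[R(Z)<e^{-\varepsilon}]\le\Phi(-\varepsilon\ell/16)\le\delta$, which is the other direction. ∎

A rule for choosing schemes is *admissible* if, for every database and solver, with high probability the distinct queries of $S_r^+$ form a $Cs$-spread set in every round. The per-query scheme is admissible, because $|S_r^+|\le44s$ and $\pi_q^{-2}=d\le s$.

**Theorem 4.4.** With an admissible rule and any solver, SkimQuery is $(1,\delta)$-differentially private.

*Proof.* Fix databases $D,D'$ differing in record $i$. Regard the Poisson processes as published at the start of their round. Let $F$ be the set of queries in $S_r^+$, computed from the public history and from $D$, whichever database is the input. Modify the algorithm so that it halts if $F$ is not $Cs$-spread, and otherwise admits only members of $F$ to $S_r$.

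A round of the modified algorithm is a function of $(a_q)_{q\in F}$ and public information. Condition on the coins of all records other than $i$, and apply Lemma 4.3 with $\tau=n\sigma$. Under either database, $(a_q)_{q\in F}$ is $(1/2J,e^{-L})$-close to the same vector with record $i$ left out. Thus each round is $(1/J,3e^{-L})$-close on $D$ and $D'$, and the whole runs are $(1,3Je^{-L})$-close.

On $D$, the modified and original algorithms agree with high probability. On $D'$, with high probability all estimates are within $\gamma/2+1/n\le\gamma$ of $q(D)$. In that case no query outside $F$ is selected, so the modified algorithm either halts or agrees with the original. For every set $E$ of outputs, this gives $\Pr_D[E]\le e\Pr_{D'}[E]+\delta$. ∎

### Accuracy

**Theorem 4.5.** With an adequate solver, SkimQuery answers every query within $\alpha$ with high probability.

*Proof.* Fix a round and its past, with $\Lambda_r\ge s/4$. Call a database of $T$ records *poor* if the queries on which it errs by more than $\alpha/6$ carry at least a tenth of the total weight $\Lambda_r$. The probability that $S_r^-$ contains none of these queries is at most $e^{-s/80}$. There are at most $2^{dT}$ such databases. So with high probability, every poor database errs by more than $\alpha/6$ somewhere on $S_r^-$.

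By Theorem 3.1, $D_r$ errs by at most $\gamma+\alpha/12\le\alpha/6$ on $S_r\supseteq S_r^-$, so it is not poor. Hence $\sum_qW_q^r(q(D))$ grows by a factor of at most $1+(e-1)/10\le e^{0.18}$ per round.

A query with error at least $\alpha/3$ in half the rounds would end with weight at least $e^{J/2}>ke^{0.18J}$, which is impossible. So every median is within $\alpha/3$ of the truth, and the last fit has error at most $2\alpha/3+\alpha/12$. ∎

### Cost

A *pilot* is any procedure, private or not, that estimates all of $\mathcal Q$ within $\alpha/(C\log2k)$ with probability $2/3$, on every database.

**Theorem 4.6.** Let $\varepsilon\le1$ and $n\ge\tilde O(\sqrt d/\varepsilon\alpha^2)$. There is an $(\varepsilon,\delta)$-private algorithm that makes $\tilde O(1/\alpha^2)$ solver calls and, if the solver is adequate, outputs synthetic data with error $\alpha$ with probability $1-\delta$. It can be implemented in either of two ways.

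(a) It makes $\tilde O(k/\alpha^2)$ expected evaluations outside the solver, on real and synthetic records together.

(b) It accesses the database only through $O(L)$ runs of a given pilot and $\tilde O(d/\alpha^4)$ further expected evaluations.

*Proof.* Subsample to the size required by Algorithm 1, and use the per-query scheme. Lemma 2.2 gives privacy. Subsampling changes each answer by at most $\alpha$ with high probability, and we rescale $\alpha$ and $\delta$ by constants. For the rest of the proof, $D$ is the subsample and $n$ is its size.

Each $a_q$ costs $n/\sqrt d=\tilde O(1/\alpha^2)$ expected evaluations, and there are $(J+1)T$ synthetic records. This proves (a).

For (b), take medians of $O(L)$ pilot runs to obtain secret estimates $p_q$, all within $\gamma$ of $q(D)$ with high probability. In each round, skip $q$ unless $\Pi_q$ has a point in $[0,4\eta_rW_q^r(p_q)]$. When $p_q$ and $a_q$ are both within $\gamma$ of $q(D)$, a skipped query would not have been selected. So the output changes only with probability far below $\delta$, which preserves privacy and accuracy.

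When the pilot is accurate and $\Lambda_r\le11s$, the expected number of queries not skipped is at most $8\Lambda_r\le88s$. The total cost is $O(Jsn/\sqrt d)=\tilde O(d/\alpha^4)$. Failure events cost at most $Jkn$ and contribute $O(1)$ in expectation. ∎

## 5 Case study: marginals

A *$w$-way marginal* is the conjunction of $w$ distinct attributes. This section applies to any class in which each query $q$ depends on a set $V_q$ of at most $w$ attributes.

Reading $\tilde O(1/\alpha^2)$ whole records is a pilot, so Theorem 4.6(b) uses $\tilde O(d/\alpha^4)$ reads. For small $\alpha$ we can do better by letting each bit serve many queries.

### The per-attribute scheme

Suppose we read each attribute with probability $\rho$. A query is then visible on at least a $\rho^w$ fraction of the records, so $\rho=d^{-1/2w}$ suffices for accuracy. For privacy, attributes shared by many selected queries must be read more often. The previous round tells us which these are.

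Write $\deg_S(v)$ for the number of queries in $S$ that involve attribute $v$, with multiplicity. In round $r$, give attribute $v$ a coin with bias
$$\rho_v=\min\{1,\ \beta_v\,d^{-1/2w}\},\qquad\beta_v=1+\frac{d\cdot\deg_{S_{r-1}}(v)}{|S_{r-1}|}.$$
We read attribute $v$ of a record exactly when its coin lands heads.

**Lemma 5.1.** The per-attribute rule is admissible.

*Proof.* Clearly $\pi_q\ge d^{-1/2}$, so Lemma 4.1 applies. Let $\Lambda_r(v)=\sum_{q:v\in V_q}\Lambda_{r,q}$. Poisson tail bounds for $S_r^-$ and $S_r^+$ show that, with high probability, for all $r$ and $v$,
$$\Lambda_r(v)\le4\deg_{S_r}(v)+CL,\qquad\deg_{S_r^+}(v)\le4\Lambda_r(v)+CL.$$
Since $|S_r|\ge s/16$, we have $\Lambda_{r+1}(v)\le16e\Lambda_r(v)$. Using $|S_{r-1}|\le44s$ and $L\le s/d$, we obtain for $r\ge2$
$$\deg_{S_r^+}(v)\le C\big(\deg_{S_{r-1}}(v)+L\big)\le C\beta_vs/d.$$
The final bound also holds for $r=1$, where $\Lambda_1(v)=s\deg_{\mathcal Q}(v)/k\le\beta_vs/d$.

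If $\rho_v<1$, every query involving $v$ has $\pi_q\ge\beta_vd^{-1/2}$. The sum of $\pi_q^{-2}$ over such queries in $S_r^+$ is therefore at most $(C\beta_vs/d)(d/\beta_v^2)\le Cs$. Finally, $|S_r^+|\le44s$. ∎

**Theorem 5.2.** For queries that each depend on at most $w$ attributes, the privacy and accuracy of Theorem 4.6 can be achieved with an expected number of reads
$$\tilde O\Big(\frac d{\alpha^2}\min\Big\{\frac1{\alpha^2},\ d^{\frac{w-1}{2w}}\Big\}\Big).$$

*Proof.* We obtained the first term above. For the second, subsample as before and use the per-attribute rule. Since $\sum_v\beta_v\le(w+1)d$, each round reads at most $(w+1)d^{1-1/2w}$ bits in expectation from each of $\tilde O(\sqrt d/\alpha^2)$ records. ∎

## 6 Case study: parity queries and a matching lower bound

A *$w$-wise parity* asks whether an even number of $w$ given attributes are set. Parities supply our hard instance, and marginals inherit the bound.

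**Theorem 6.1.** For each $w\ge2$ there is a constant $C$ with the following property. Let $d\ge C$, $d^{-(w-1)/2}\le\alpha\le1/3$, $n\ge\alpha^{-2}$ and $\delta\le(nd)^{-C}$. Suppose a $(1,\delta)$-private algorithm answers all $w$-way marginals, or all $w$-wise parities, within $\alpha$ with probability $0.99$. If it makes at most $P$ expected reads on every database, then
$$P\ge\frac d{\alpha^2\log^C(nd)}\min\Big\{\frac1{\alpha^2},\ d^{\frac{w-1}{2w}}\Big\}.$$

When $n$ and $1/\delta$ are polynomial in $d$, this matches Theorem 5.2 up to powers of $\log d$.

We plant about $d/\alpha^2$ small parity biases. An accurate output must correlate with the records. Privacy limits the correlation with any one record, which handles the few records that are read heavily. For the remaining records, we show that the bits read reveal little about the biases.

### A level inequality for sparse families

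For a distribution $\nu$ on a cube $\{\pm1\}^{d'}$ with $d'\le d$, write $x^e=\prod_{v\in e}x_v$ and $\hat\nu(e)=\mathbb E_\nu x^e$. Densities are relative to the uniform distribution. We use hypercontractivity [18]: a polynomial $f$ of degree $r$ satisfies $\|f\|_h\le(h-1)^{r/2}\|f\|_2$ for $h\ge2$.

**Lemma 6.2.** Form $E$ by keeping each member of a family of $w$-sets independently with probability $p$. With probability at least $3/4$, for all integers $t\ge1$ and all $\nu$ with density at most $\exp(t)$,
$$\sum_{e\in E}\hat\nu(e)^2\le C\log d\,\big(pt^w+t\log d\big).$$

*Proof.* Let $f=\sum_{|e|=w}\hat\nu(e)x^e$. Hölder's inequality gives $\|f\|_2^2=\mathbb E_\nu f\le3\|f\|_{t+1}\le3t^{w/2}\|f\|_2$. Thus
$$\sum_{|e|=w}\hat\nu(e)^2\le9t^w.\tag{1}$$

Fix $\tau\in\{1,\frac12,\frac14,\dots\}$, and start with $\mu$ uniform. While some $\chi=\pm x^e$ with $|e|=w$ has $\mathbb E_\nu\chi-\mathbb E_\mu\chi>\tau/4$, reweight $\mu$ by $\exp(\tau\chi/4)$. By Hoeffding's lemma, each step lowers $\mathrm{KL}(\nu\|\mu)$ by at least $\tau^2/16-\tau^2/32$. So there are at most $32t/\tau^2$ steps.

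For the final $\mu$, let $B$ consist of the $w$-sets with $|\hat\mu(e)|\ge3\tau/4$. It contains every $w$-set with $|\hat\nu(e)|\ge\tau$. Its members all have $|\hat\nu(e)|\ge\tau/2$, so $|B|\le36t^w/\tau^2$ by (1). Since $B$ is determined by the sequence of updates, it has at most $\exp(Ct\tau^{-2}\log d)$ possible values as $\nu$ varies.

For fixed $B$, the Chernoff bound gives $\Pr[|E\cap B|>2p|B|+r]\le\exp(-r)$. Take a union bound over $t$, $\tau$ and $B$. With probability $3/4$, for all $t$, $\tau$ and $\nu$,
$$\#\{e\in E:|\hat\nu(e)|\ge\tau\}\le C\tau^{-2}(pt^w+t\log d).$$
Multiply by $4\tau^2$ and sum over the $O(\log d)$ scales down to $d^{-w/2}$. The smaller coefficients contribute at most $1$ in total. ∎

### The hard distribution

For the rest of this section, reset $L=C\log(nd)$ and assume $\delta\le\exp(-L)$. Call a quantity *negligible* if it is at most $(nd)^{O(1)}\exp(-L)$. Put
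$$a=C\alpha,\qquad K=3L^{(w-1)/2},\qquad\Delta=\frac1{8a^2K^2},\qquad M=d^{\frac{w-1}{2w}}.$$

We always have $P\ge0.98d$. Indeed, flipping one column of the all-ones database changes some answer by $1$, so each column must be read with probability at least $0.98$. This proves the theorem when $\alpha^{-2}\le L^{O(1)}$. We may therefore assume $\Delta\ge CL$ and $d\ge CL^2$.

A record consists of $y,z\in\{\pm1\}^{d_0}$, where $d_0=\lfloor d/3\rfloor$, and its remaining attributes are fixed to $1$. For each $j\in[d_0]$, form $E_j$ by keeping each $(w-1)$-subset of $[d_0]$ with probability $p=\Delta/\binom{d_0}{w-1}$. The lower bound on $\alpha$ ensures $p\le1$. Let $E=\{(j,e):e\in E_j\}$, identified with the parities $z_jy^e$.

Fix an outcome for which Lemma 6.2 holds and $\Delta/2\le|E_j|\le2\Delta$ for all $j$. Then $m=|E|\ge d\Delta/8$. For $\theta\in\mathbb R^E$, define
$$f_j^\theta(y)=\sum_{e\in E_j}\theta_{j,e}\,y^e.$$

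For $\theta\in[-a,a]^E$, the distribution $P_\theta$ draws $y$ uniformly. It then draws the $z_j$ independently with means $F_j(y)$, where $F_j$ is $f_j^\theta$ clipped to $[-\frac12,\frac12]$. Hypercontractivity with $h=L$ gives
$$\Pr_y\big[|f_j^u(y)|\ge1\big]\le\exp(-L)\qquad\text{for every }u\in[-2a,2a]^E,\tag{2}$$
because $K\|f_j^u\|_2\le2aK\sqrt{2\Delta}=1$. Taking $u=2\theta$ shows that clipping has negligible probability. In particular, $\mathbb E[z_jy^e]$ equals $\theta_{j,e}$ up to a negligible error.

Draw the coordinates of $\theta$ independently with density $g(v)=a^{-1}\cos^2(\pi v/2a)$ on $[-a,a]$, and draw $D\sim P_\theta^n$. Using the constant attributes, each $z_jy^e$ is a linear combination of $w$-way marginals with coefficients of total magnitude at most $3^w$. So either kind of answer yields estimates $\hat\theta_{j,e}$, which we clip to $[-a,a]$.

Let $u=\hat\theta-\theta$. Adding the errors from the algorithm, sampling, clipping and the failure event gives
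$$(\mathbb Eu_{j,e}^2)^{1/2}\le(3^w+2)\alpha+a/5\le0.21a.\tag{3}$$

### Correlation with the records

Let $\xi_j=z_j/(1+z_jF_j(y))$. Given $y$, these variables are independent, have mean zero, and satisfy $|\xi_j|\le2$. Define the correlation of the output with record $x_i=(y,z)$ by
$$A_i=\sum_j\xi_jf_j^u(y).$$

**Lemma 6.3.** $\mathbb E\sum_iA_i\ge m/3-1$.

*Proof.* Fix a coordinate $c=(j,e)$, and let $Y_c=\partial_c\log P_\theta^n(D)$. Then $\partial_c\mathbb E[u_c\mid\theta]=\mathbb E[u_cY_c\mid\theta]-1$. Integrate by parts against $g$, which vanishes at $\pm a$ and has $\mathbb E(g'/g)^2=\pi^2/a^2$. By (3),
$$\mathbb E[u_cY_c]=1-\mathbb E\big[u_c\,(g'/g)(\theta_c)\big]\ge1-0.21\pi\ge1/3.$$
Unless clipping occurs, a record contributes $\xi_jy^e$ to $Y_c$. Summing over $c$ proves the claim, since clipping contributes a negligible amount. ∎

**Lemma 6.4.** Except with negligible probability, every record $x_i=(y,z)$ satisfies $\max_j|f_j^u(y)|\le1$ and $|A_i|\le\sqrt{8dL}$.

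*Proof.* Fix $\theta$, and replace $x_i$ in the algorithm's input by an independent copy. Then $u$ is independent of $x_i$. By (2) and Hoeffding's inequality, the two bounds fail with probability at most $(d+2)\exp(-L)$. By privacy, restoring $x_i$ raises this to at most $3(d+2)\exp(-L)+\delta$. Sum over $i$. ∎

### Lightly read records

Let $t_i$ be the number of bits read from record $i$. Put $t_*=d^{1-1/2w}=M\sqrt d$, and let $H=\{i:t_i>t_*\}$ be the set of heavy records. Then $\mathbb E|H|\le P/t_*$, so Lemma 6.4 gives
$$\mathbb E\sum_{i\in H}A_i\le\sqrt{8L}\,P/M+1.\tag{4}$$

The algorithm chooses $H$ after seeing data, so the light records are a biased sample. We handle this with a likelihood ratio that covers all choices of $H$ at once.

**Lemma 6.5.** $\displaystyle\mathbb E\sum_{i\notin H}A_i\le\frac m6+\sqrt d+1+CL^2P\Big(\frac1\Delta+\frac1M\Big).$

*Proof.* Let $\mathcal T$ consist of $\theta$, the algorithm's randomness, and all locations and values read. It determines $u$ and $H$. Once $\theta$ and the randomness are fixed, the databases consistent with $\mathcal T$ form a subcube. So given $\mathcal T$, the records are independent, and each has law $P_\theta$ conditioned on its own bits read.

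Let $\psi$ clip to $[-\frac14,\frac14]$. For $\Gamma\in\mathbb R^E$ and $x_i=(y,z)$, define
$$R_i(\Gamma)=\mathbb E\Big[\prod_j\big(1+\xi_j\psi(f_j^\Gamma(y))\big)\ \Big|\ \mathcal T\Big].$$
Each factor lies in $[\frac12,\frac32]$. Factors with $z_j$ unread average to $1$, so we may restrict the product to the set $Z_i$ of indices $j$ for which $z_j$ was read. Set $\kappa=d^{-1/2}$ and $\lambda^2=24\kappa/\Delta$. Write $\mathbb E_0$ and $\mathbb E_1$ for expectation over $\Gamma\sim N(0,\lambda^2\mathrm{Id})$ and $\Gamma\sim N(\kappa u,\lambda^2\mathrm{Id})$, with $\mathcal T$ fixed.

*Step 1: paying for the choice of $H$.* For fixed $\Gamma$ and fixed $H'\subseteq[n]$, conditional independence and the tower rule give $\mathbb E\prod_{i\notin H'}R_i(\Gamma)=1$. Also $\sum_{H'}n^{-|H'|}\le\exp(1)$. Bounding the term for $H$ by the sum over all $H'$ and applying Jensen's inequality,
$$\mathbb E\log\Big(n^{-|H|}\,\mathbb E_0\prod_{i\notin H}R_i\Big)\le1.$$
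The relative entropy between the two Gaussians is $\kappa^2\|u\|^2/2\lambda^2$. Since $\|u\|^2\le8a^2\Delta d_0\le d$, this is at most $\kappa d\Delta/48\le\kappa m/6$. The change of measure inequality $\mathbb E_1X\le\log\mathbb E_0\exp(X)+\mathrm{KL}$ now gives
$$\mathbb E\sum_{i\notin H}\mathbb E_1\log R_i\le1+LP/t_*+\kappa m/6.\tag{5}$$

*Step 2: $\log R_i$ is Lipschitz.* Fix $\mathcal T$ and a light record with $t=t_i\ge1$. For $j\in Z_i$ and almost every $\Gamma$,
$$\partial_{j,e}\log R_i=\mathbb E_{y\sim\nu}[h_j(y)\,y^e],\qquad h_j=\frac{\xi_j\psi'(f_j^\Gamma)}{1+\xi_j\psi(f_j^\Gamma)}\in[-4,4].$$
Here $\nu$ is the conditional law of $y$, reweighted by the product over $Z_i$. For $j\notin Z_i$ the derivative is zero, and we set $h_j=0$.

The observed bits have probability at least $4^{-t}$ under $P_\theta$, and reweighting changes densities by a factor of at most $3^t$. So $\nu$ has density at most $12^t$. Extend $\nu$ to pairs $(y,z')$ by drawing the signs $z'_j$ independently with means $h_j(y)/4$. The extension has density at most $24^t\le\exp(4t)$, and
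$$\partial_{j,e}\log R_i=4\,\mathbb E_\nu[z_j'y^e].$$
Apply Lemma 6.2, noting that $pt_*^{w-1}\le C\Delta/M$. We obtain
$$\|\nabla\log R_i\|^2\le G_i:=CL^2t_i(1+\Delta/M).$$
This also holds when $t_i=0$, where $R_i=1$.

A $\sqrt G$-Lipschitz function $X$ of a Gaussian vector with covariance $\lambda^2\mathrm{Id}$ satisfies $\log\mathbb E\exp(X)\le\mathbb EX+\lambda^2G/2$ [3]. Therefore
$$\mathbb E_1\log R_i\ge\log\mathbb E_1R_i-\lambda^2G_i/2.\tag{6}$$

*Step 3: recovering $A_i$.* Let $\bar\psi_j(y)=\mathbb E_1\psi(f_j^\Gamma(y))$. Different indices $j$ use disjoint coordinates of $\Gamma$. So independence and Jensen's inequality give
$$\log\mathbb E_1R_i\ge\sum_{j\in Z_i}\mathbb E\big[\log(1+\xi_j\bar\psi_j)\mid\mathcal T\big].$$
Under $\mathbb E_1$, the variable $f_j^\Gamma(y)$ is Gaussian with mean $\kappa f_j^u(y)$ and variance at most $48/\sqrt d\le1/(CL)$. Suppose $|f_j^u(y)|\le1$. Then $|\bar\psi_j|\le\kappa$, and $\bar\psi_j$ differs negligibly from $\kappa f_j^u(y)$. Since $\log(1+v)\ge v-v^2$ for $|v|\le\frac12$, up to a negligible error we have
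$$\log(1+\xi_j\bar\psi_j)\ge\kappa\xi_jf_j^u(y)-4\kappa^2.$$
Both sides are always bounded by $d^{O(1)}$, so by Lemma 6.4 the case $|f_j^u(y)|>1$ is negligible in expectation. The terms of $A_i$ with $j\notin Z_i$ have conditional mean zero. Hence
$$\mathbb E\sum_{i\notin H}\log\mathbb E_1R_i\ge\kappa\Big(\mathbb E\sum_{i\notin H}A_i-1\Big)-4\kappa^2P.\tag{7}$$

Combine (5), (6) and (7), and divide by $\kappa$:
$$\mathbb E\sum_{i\notin H}A_i\le1+\sqrt d+\frac{LP}M+\frac m6+\frac{12}\Delta\,CL^2P\Big(1+\frac\Delta M\Big)+\frac{4P}{\sqrt d}.$$
The lemma follows because $M\le\sqrt d$. ∎

*Proof of Theorem 6.1.* Add (4) and Lemma 6.5, and compare with Lemma 6.3. Since $\sqrt d+3\le m/12$,
$$\frac m{12}\le CL^2P\Big(\frac1\Delta+\frac1M\Big).$$
Thus $P\ge d\Delta\min\{\Delta,M\}/(CL^2)$. Substituting $\Delta=\Theta(\alpha^{-2}L^{-(w-1)})$ completes the proof. ∎

**Remark 6.6.** For 3-way marginals with $\alpha\ge d^{-1/6}$, a pilot costs $\tilde O(d/\alpha^2)$ reads, while a private algorithm needs $\tilde\Omega(d/\alpha^4)$. So in this range the additive term in Theorem 4.6(b) is optimal up to logarithmic factors.

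## 7 Discussion and conclusion

Private query release needs many records, but in high dimension it needs only a small part of each. For an arbitrary class, the number of evaluations can be brought down to that of non-private sampling. For marginals, a non-private algorithm can also reuse each bit across many queries. Privacy limits this reuse, and Theorems 5.2 and 6.1 determine by how much.

Our results are asymptotic. We have not optimized the logarithmic factors or run experiments, and the running time remains at least linear in $|\mathcal Q|$ even when few bits are read. The algorithms also rely on $\delta>0$ and on keeping the locations read secret. We leave open the cost under pure privacy, and the cost when those locations can be observed.
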